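# POSITION-WISE NON-LINEARITY IN ATTENTION: A SHORT PROOF BY RESCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-attention can take over the work of a deep feed-forward network. The main theorem of *Exploring Non-linearity in Attention* states that, once a fixed token is appended to the input, $L$ attention layers with $\max\{W,D\}+1$ heads of size one approximate any ReLU network of input dimension $D$, width $W$ and depth $L$. Its proof passes through three intermediate networks and spends extra heads on cancelling the skip connection. We give a direct proof in which nothing is cancelled: each layer writes at a scale $\lambda$ times larger than the previous one. This makes the skip connection negligible and, at the same time, sharpens the Softmax gate into a ReLU. The proof consists of one two-term Softmax and one scalar recursion. It uses only $W$ heads per layer and gives an explicit error bound.

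## 1 INTRODUCTION

A Transformer (Vaswani et al., 2017) has two non-linear components: the activation in its feed-forward layers and the Softmax in its attention layers. Huben & Morris (2023) showed that the second can imitate the first. A head in which each token sees only itself and a fixed extra token computes one SiLU neuron. Theorem 4.1 of *Exploring Non-linearity in Attention* (Anonymous; henceforth ENA) extends this to deep ReLU networks.

The extension must overcome two mismatches. The heads compute SiLU, whereas the target uses ReLU. Moreover, an attention layer adds its output to its input, whereas a layer of the target replaces its input. ENA treats these separately: it removes the biases, changes the activation, converts the result into a residual network, and then implements that network by attention. This leads to two questions.

**Does the skip connection have to be cancelled?** Getting from SiLU to ReLU already requires multiplying the pre-activation by a large number. The usual next move is to divide the output by the same number. If that division is postponed to the decoder, each new hidden state dwarfs the old one, and no cancellation is needed.

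**Is one head per neuron enough?** Cancellation costs heads. The construction in ENA in fact uses up to three times as many as its theorem states (Remark 4.2), so reaching the stated size calls for a different argument.

Our answers are as follows:

- We give a short, self-contained proof of the theorem (Theorem 4.1), with the embedding layer, embedding size, number of heads, head size and depth stated in ENA. No intermediate network is built and no outside result is used.
- The same proof shows that $W$ heads per layer suffice and that the error is $O(1/\lambda)$, uniformly in the sequence length.
- We recover the two consequences drawn in ENA: the freedom to choose the appended token (Corollary 4.1) and the application to masked language modeling (Theorem 5.1).

## 2 RELATED WORK

**Feed-Forward Layers from Attention.** Sukhbaatar et al. (2019) replaced feed-forward layers by attention to persistent vectors. The head in Step 1 of our proof is that of Huben & Morris (2023), with a slightly different key. They also noted that a rescaled SiLU approximates ReLU. Their conversion applies to feed-forward layers that already have a skip connection. To remove the skip they add a head of full rank, which at head size one becomes an extra head for every coordinate. Hu et al. (2025) obtain ReLU-type functions from attention by an interpolation method. Gu et al. (2026) and Hong et al. (2026) simulate ReLU networks by Transformers that retain their feed-forward layers. The argument in ENA is the only earlier one we know for Theorem 4.1 itself.

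**Skip Connections.** Cancelling a skip connection with additional neurons is a standard device (Chiang et al., 2023; Yang et al., 2025, §4.2), and it is the one used in ENA. Mijoski & Karbevski (2026) show that blocks of equal width with and without a skip connection generically compute different functions. The idea that a dominant branch hides the skip connection also has precedents. Heimersheim & Turner (2023) observed exponential growth of the residual stream in trained models and suggested that layers overshadow old content instead of deleting it. Closest to our argument, Kuehn et al. (2026) prove, for bounded activations, that a residual network with a small skip weight is close to a plain network. Our Step 3 is an estimate of that kind. In our setting the skip weight is fixed at one, and our observation is that the rescaling needed to turn SiLU into ReLU can also make it effectively small.

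## 3 PRELIMINARIES

We work with the model of ENA. For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the row of $N$ ones.

### 3.1 TRANSFORMER

Tokens are the columns of a matrix $Z$ with $p$ rows. A self-attention layer with $H$ heads of size $S$ is the map

$$
Z\mapsto Z+\sum_{i=1}^H W_O^{(i)}W_V^{(i)}Z\,\sigma_S\!\left[(W_K^{(i)}Z)^\top(W_Q^{(i)}Z)+R^{(i)}\right].
$$

Here $W_Q^{(i)},W_K^{(i)},W_V^{(i)}\in\mathbb R^{S\times p}$ and $W_O^{(i)}\in\mathbb R^{p\times S}$, and $\sigma_S$ is the column-wise Softmax. The mask $R^{(i)}$ has entries in $\{0,-\infty\}$, and we say that token $j$ *sees* token $k$ if $R^{(i)}_{k,j}=0$.

The attention-only class $\mathcal T(p,H,S,L)$ consists of the compositions of an affine embedding $\mathcal E_{in}$, then $L$ such layers, then an affine decoder $\mathcal E_{out}$. A head with $W_O=0$ does nothing, so unused heads and identity layers can always be added.

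### 3.2 FEED-FORWARD NEURAL NETWORKS

The ReLU $\sigma_R(u)=\max\{u,0\}$ and the SiLU $\sigma_L(u)=u/(1+e^{-u})$ act entrywise. The class $\mathcal{NN}_{\sigma_R}(W,L,\mathbb R^D\to\mathbb R^{D'})$ consists of the ReLU networks with at most $L$ hidden layers, each having at most $W$ neurons. With exactly $L$ hidden layers, such a network is

$$
f=\mathcal L_L\circ\sigma_R\circ\mathcal L_{L-1}\circ\cdots\circ\sigma_R\circ\mathcal L_0,\qquad \mathcal L_\ell(x)=W_\ell x+b_\ell .
$$

All these maps act on matrices column by column.

## 4 POSITION-WISE NON-LINEARITY

**Theorem 4.1** (ENA, Theorem 4.1)**.** *Let $f\in\mathcal{NN}_{\sigma_R}(W,L,\mathbb R^D\to\mathbb R^{D'})$, let $\varepsilon,M>0$, and put $d=\max\{W,D\}$. Some $\mathcal F\in\mathcal T(d+2,d+1,1,L)$ with the embedding*

$$
\mathcal E_{in}(X)=\begin{pmatrix}X&0\\ \mathbf 1&0\\ 0_{(d-D)\times N}&0\\ 0&1\end{pmatrix}\in\mathbb R^{(d+2)\times(N+1)}
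$$

*satisfies $\|\mathcal F(X)-f(X)\|_\infty<\varepsilon$ for all $X\in[-M,M]^{D\times N}$.*

The full proof is in Appendix A.1. The idea is as follows. With one head per neuron, a layer can perform any update $y\mapsto y+\sigma_L(Ay+b)$ on every data token. We store the $\ell$-th hidden state $h$ as $\lambda^\ell h$, with $\lambda$ large, and choose the update

$$
\lambda^\ell h\;\longmapsto\;\lambda^\ell h+\sigma_L\big(\lambda^{\ell+1}\mathcal L_\ell(h)\big)
=\lambda^{\ell+1}\Big(\sigma_R(\mathcal L_\ell(h))+O(1/\lambda)\Big).
$$

The right-hand side is the next hidden state, stored at the next scale. The decoder divides by $\lambda^L$ and applies $\mathcal L_L$.

**Remark 4.1.** The table shows what becomes of the four lemmas in the original proof.

| Task | ENA | This paper |
|---|---|---|
| Biases | Lemma E.1: build a wider bias-free network | One entry of the query and value weights |
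| ReLU versus SiLU | Lemma E.2: build a SiLU network and pass to the limit layer by layer | One scalar recursion |
| Skip connection | Lemma E.3: build a residual network, treating the first, middle and last layers separately | One more term in the same recursion |
| Neurons as heads | Lemma E.4: compute the full attention matrix | The same head, evaluated on one token |

**Remark 4.2.** Lemma E.3 of ENA asserts an exact residual representation of hidden width $\max\{W,D\}$, but the matrices in its proof have up to three times that many rows. As written, the original argument therefore gives $3(d+1)$ heads. The lemma fails at the asserted width. For $W=D=L=1$, the function $2\sigma_L(x)$ has limiting slopes $0$ and $2$, whereas every function $x+\alpha\sigma_L(\beta x+\gamma)+\eta$ has limiting slope $1$ at one end of the line at least. The lemma also assumes $D'\le W$. Our proof shows that the theorem is nevertheless true as stated, for every $D'$.

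A change of basis allows other appended tokens.

**Corollary 4.1** (ENA, Corollary 4.1)**.** *Theorem 4.1 remains true if the last column of $\mathcal E_{in}(X)$ is replaced by any fixed $v\in\mathbb R^{d+2}$ with $v_{d+2}\neq0$.*

## 5 MASKED LANGUAGE MODELING

ENA applies Theorem 4.1 to the recovery of a masked token from its context. This application also has a short proof.

**Theorem 5.1.** *Let $X^{(1)},\dots,X^{(n)}\in\mathbb R^{D\times N}$ be sequences, no two of which agree up to a permutation of columns. Suppose that the columns $X^{(i)}_{:,m_i}$ all equal one vector $[\mathrm{MASK}]$. Let $y^{(1)},\dots,y^{(n)}\in\mathbb R$, $\varepsilon>0$, $W\ge n$ and $d=\max\{W,D\}$. Then some $\mathcal F\in\mathcal T(d+2,d+1,1,2)$ satisfies*

$$
|\mathcal F(X^{(i)})_{:,m_i}-y^{(i)}|<\varepsilon\qquad(i=1,\dots,n).
$$

The choice $W=3n$ gives Theorem 6.1 of ENA. The proof, in Appendix B, keeps the plan used there: one layer separates the contexts and the other fits the labels. Separation by a Softmax-weighted mean is due to Kajitsuka & Sato (2023). We verify it by analyticity, a familiar way of proving that attention is injective (see, e.g., Madden et al., 2024).

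## 6 CONCLUSION

Letting the residual stream grow geometrically removes both differences between a layer of one-neuron heads and a ReLU layer. The approximation theorem of ENA then follows from one explicit choice of weights and one error estimate.

**Limitation:** For a fixed target, our residual stream and largest weights can be of order $\varepsilon^{-L}$, whereas cancellation keeps the stream bounded. The theorem places no restriction on these magnitudes, but they matter in finite precision. As in ENA, the model has a freely chosen mask and no layer normalization. We do not revisit the results of ENA on fixed and random attention patterns.

## REFERENCES

Anonymous. Exploring non-linearity in attention. Manuscript. Cited as ENA.

D. Chiang, P. Cholak, and A. Pillay. Tighter bounds on the expressivity of transformer encoders. *ICML*, 2023.

L. Gu, L. Yang, and F. Zhou. On the expressive power of Transformers for maxout networks and continuous piecewise linear functions. arXiv:2603.03084, 2026.

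S. Heimersheim and A. Turner. Residual stream norms grow exponentially over the forward pass. *AI Alignment Forum*, 2023.

Y. Hong, S. Ko, and C. Song. Transformers subsume MLPs: Direct transfer of approximation rates. arXiv:2612.42868, 2026.

J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.

R. Huben and V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? arXiv:2307.14023, 2023.

C. Kuehn, S.-V. Kuntz, and T. Wöhrer. Universal approximation constraints of narrow ResNets: The tunnel effect. arXiv:2603.28591, 2026.

L. Madden, C. Fox, and C. Thrampoulidis. Next-token prediction capacity: General upper bounds and a lower bound for transformers. arXiv preprint, 2024.

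A. Mijoski and M. Karbevski. Can an MLP absorb its own skip connection exactly? arXiv:2604.23705, 2026.

S. Sukhbaatar, E. Grave, G. Lample, H. Jégou, and A. Joulin. Augmenting self-attention with persistent memory. arXiv:1907.01470, 2019.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

A. Yang et al. The Transformer cookbook. arXiv:2510.00368, 2025.

# Appendix

## A PROOF OF SECTION 4

### A.1 PROOF OF THEOREM 4.1

Since unused heads and identity layers can be added, we may assume that $f$ has exactly $L$ hidden layers, and it suffices to use $d$ heads. Pad $X$, the weights and the biases with zeros, so that the input and all hidden layers of $f$ have dimension $d$. Number the embedding coordinates so that the row of ones is row $d+1$. Then $\mathcal E_{in}(X)=\langle X\rangle$, where

$$
\langle Y\rangle:=\begin{pmatrix}Y&0\\ \mathbf 1&0\\ 0&1\end{pmatrix}\qquad\text{for } Y\in\mathbb R^{d\times N}.
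$$

**Step 1: One layer.** Given $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, take the heads

$$
W_Q^{(i)}=W_V^{(i)}=(A_{i,:},\,b_i,\,0),\qquad W_K^{(i)}=e_{d+1}^\top,\qquad W_O^{(i)}=e_i\qquad(i=1,\dots,d),
$$

and let each token see only itself and token $N+1$.

Consider head $i$ on the input $\langle Y\rangle$. A token $j\le N$ has key $1$, and its query and value both equal $u=(AY+b\mathbf 1)_{i,j}$. Token $N+1$ has key $0$ and value $0$. Hence the head adds

$$
\frac{e^{u}\cdot u+e^0\cdot0}{e^u+e^0}=\sigma_L(u)
$$

to coordinate $i$ of token $j$, and it adds nothing to token $N+1$. The layer therefore acts by

$$
\langle Y\rangle\mapsto\big\langle Y+\sigma_L(AY+b\mathbf 1)\big\rangle. \tag{1}
$$

**Step 2: The Transformer.** Fix $\lambda\ge1$. For $\ell=0,\dots,L-1$, let layer $\ell+1$ be (1) with

$$
A=\lambda W_\ell,\qquad b=\lambda^{\ell+1}b_\ell .
$$

Write the state after $\ell$ layers as $\langle\lambda^\ell H_\ell\rangle$. Then $H_0=X$, and (1) becomes

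$$
H_{\ell+1}=\frac{H_\ell}{\lambda}+\frac{\sigma_L\big(\lambda^{\ell+1}\mathcal L_\ell(H_\ell)\big)}{\lambda^{\ell+1}}. \tag{2}
$$

Take the affine decoder $\mathcal E_{out}(Z)=\mathcal L_L(\lambda^{-L}Z_{1:d,\,1:N})$, so that $\mathcal F(X)=\mathcal L_L(H_L)$.

**Step 3: The error.** Let $G_0=X$ and $G_{\ell+1}=\sigma_R(\mathcal L_\ell(G_\ell))$ be the hidden states of $f$, so that $f(X)=\mathcal L_L(G_L)$. By continuity, some $B$ bounds all $\|G_\ell\|_\infty$ on the input cube. Let $a$ bound the absolute row sums of $W_0,\dots,W_L$. Neither constant depends on $\lambda$.

We have $|\sigma_L(u)-\sigma_R(u)|=|u|/(1+e^{|u|})\le1$, and $\sigma_R(cu)=c\,\sigma_R(u)$ for $c>0$. So the last term of (2) is within $1/\lambda$ of $\sigma_R(\mathcal L_\ell(H_\ell))$. Since $\sigma_R$ is $1$-Lipschitz, the errors $\delta_\ell=\|H_\ell-G_\ell\|_\infty$ satisfy $\delta_0=0$ and

$$
\delta_{\ell+1}\le\frac{B+\delta_\ell}{\lambda}+\frac1\lambda+a\delta_\ell\le(a+1)\delta_\ell+\frac{B+1}{\lambda}.
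$$

Summing the geometric series gives

$$
\|\mathcal F(X)-f(X)\|_\infty\le a\delta_L\le\frac{(B+1)\big((a+1)^L-1\big)}{\lambda}, \tag{3}
$$

which is less than $\varepsilon$ for large $\lambda$. $\qquad\square$

**Remark A.1.** The heads with $i>W$ correspond to padded zero rows and can be deleted, leaving $W$ heads per layer. The constants $a$ and $B$ do not depend on $N$, so the same weights serve all sequence lengths.

**Remark A.2.** The theorem allows any affine decoder, and selecting rows cannot suffice when $D'>d+2$. If $D'\le d$ and one prefers a decoder that only selects coordinates, as in the proof in ENA, it is enough to change the last layer. Let head $i$ write along $\lambda^{-L}(W_L)_{:,i}$, padded with zeros. Add $D'$ heads in which each token sees only itself, the $r$-th of which adds $(b_L)_r-Y_{r,j}$ to coordinate $r$ of data token $j$. The first $D'$ rows of the data tokens then equal $\mathcal L_L(H_L-H_{L-1}/\lambda)$. This only deletes one error term in Step 3, so (3) still holds. The last layer of this variant has $W+D'$ heads.

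### A.2 PROOF OF COROLLARY 4.1

Let $P$ be the matrix that fixes $e_1,\dots,e_{d+1}$ and sends $e_{d+2}$ to $v$. It is invertible because $v_{d+2}\ne0$, and the new embedding is $P\mathcal E_{in}(X)$. In every head, multiply $W_Q,W_K,W_V$ on the right by $P^{-1}$ and $W_O$ on the left by $P$. Each state $Z$ of the original Transformer becomes $PZ$, so the decoder $Z\mapsto\mathcal E_{out}(P^{-1}Z)$ returns the same output. $\qquad\square$

## B PROOF OF SECTION 5

### B.1 PROOF OF THEOREM 5.1

We use the embedding of Theorem 4.1, with coordinates numbered as in Appendix A.1.

**Step 1: Separating the contexts.** By avoiding finitely many hyperplanes, choose $w\in\mathbb R^D$ such that $x\mapsto w^\top x$ is injective on the set of tokens that occur. Put

$$
\Phi_i(t)=\sum_{j=1}^N\exp\big(t\,w^\top X^{(i)}_{:,j}\big),\qquad \beta_i(t)=\frac{\Phi_i'(t)}{\Phi_i(t)}.
$$

The sequences have different multisets of tokens, and exponentials with distinct rates are linearly independent. Hence the functions $\Phi_i$ are pairwise distinct. As $\Phi_i(0)=N$ for all $i$, their logarithmic derivatives $\beta_i$ are pairwise distinct too. A nonzero real-analytic function on $\mathbb R$ has at most countably many zeros, so we can fix $t$ for which the numbers $\beta_i(t)$ are pairwise distinct.

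Take one head with $W_K=W_V=(w^\top,0,\dots,0)$, $W_Q=t\,e_{d+1}^\top$ and $W_O=e_1$. Let each data token see exactly the data tokens, and let token $N+1$ see only itself. This layer maps $\mathcal E_{in}(X^{(i)})$ to $\mathcal E_{in}(\widetilde X^{(i)})$, where

$$
\widetilde X^{(i)}=X^{(i)}+\beta_i(t)\,e_1\mathbf 1 .
$$

The masked columns were equal, so their new first coordinates $s_i=\widetilde X^{(i)}_{1,m_i}$ are pairwise distinct.

**Step 2: Fitting the labels.** Relabel the sequences so that $s_1<\dots<s_n$, and set

$$
f(x)=y^{(1)}+\sum_{k=1}^{n-1}c_k\,\sigma_R(x_1-s_k).
$$

Choose $c_1,\dots,c_{n-1}$ in turn so that $f(x)=y^{(k+1)}$ when $x_1=s_{k+1}$. Then $f\in\mathcal{NN}_{\sigma_R}(W,1,\mathbb R^D\to\mathbb R)$ and $f(\widetilde X^{(i)}_{:,m_i})=y^{(i)}$ for all $i$. Theorem 4.1, applied to $f$ with any $M>\max_i\|\widetilde X^{(i)}\|_\infty$, supplies the second attention layer and the decoder. $\qquad\square$
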